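# A Short Proof of the Total Capacity Theorem for Dynamical Systems with Independent Inputs

Claude

*Autonomous unpublished manuscript*

**A dynamical system driven by a signal computes functions of that signal, and its capacities measure how well a linear readout recovers them. For independent, identically distributed inputs, Dambre, Verstraeten, Schrauwen and Massar showed that the capacities of $N$ observed variables for orthogonal targets add up to at most $N$ in the limit of long recordings. Over a complete set of targets they add up to exactly $N$, provided the system has fading memory and its correlation matrix has full rank. We give a short, self-contained proof of both statements, with limits in probability. The bound follows from comparing the trace of a matrix with its rank. The equality is then deduced from the bound: readouts with fixed weights already account for a total of $N$, which leaves nothing for optimization to add. The proof inverts no matrix, never orthogonalizes the recorded data, and needs finite second moments in place of the fourth moments originally assumed.**

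Neural networks, optical cavities and chemical reactors can all be made to compute by driving them with a signal and fitting a linear readout to their response. To compare such different devices one needs a measure that ignores how they are built. Jaeger's memory capacity¹ provides one for the recall of past inputs. Dambre et al.² extended it to nonlinear targets and found that the total is governed by the number of observed variables. Their result has two halves: an upper bound for every system with i.i.d. inputs (Theorem 4 of ref. 2), and an equality under fading memory and full rank (Theorem 7 of ref. 2).

If time averages are replaced by exact expectations, the equality reduces to Parseval's identity, as several later treatments show³⁻⁵. The theorems of ref. 2 say more, because they concern capacities fitted to a single recording. On a recording the targets are not exactly orthogonal, the weights depend on the data, and the state remembers its initial condition. In the upper bound the state need not have limiting statistics at all.

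We show that the fitted weights never have to be studied. An inequality valid for every data set bounds the capacities from above. Weights chosen in advance bound them from below. Under fading memory and full rank the two bounds meet, which proves at once that the capacities converge and that they sum to $N$. The complete proofs are in the supplementary information below, and use no result of ref. 2.

## Results

**Dynamical systems.** The inputs $u(t)$, $t\in\mathbb Z$, are independent and identically distributed throughout. A system $X$ obeys a recurrence $x(t)=F(x(t-1),u(t))$ and starts from a fixed initial condition at time $-T'$. We observe $N$ real variables $x_1(t),\dots,x_N(t)$ for $t=1,\dots,T$.

The *record* of a time dependent quantity $a$ is the vector $(a(1),\dots,a(T))$. We equip records with the scalar product and norm

$$\langle a,b\rangle_T=\frac1T\sum_{t=1}^T a(t)b(t),\qquad \|a\|_T^2=\langle a,a\rangle_T .$$

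A function $f$ of the input history has a record too, given by $f(t)=f(\dots,u(t-1),u(t))$.

**Definition 1.** Among the square integrable functions of the input history, with $\langle f,g\rangle=E[fg]$ and $\|f\|^2=E[f^2]$, let $\mathcal H$ be the closure of those that depend on finitely many inputs.

This is the space $\mathcal H_{U^\infty}$ of ref. 2, where it is constructed as a completion. By truncation, the *bounded* functions of finitely many inputs are dense in $\mathcal H$.

**Capacity for a target function.** The capacity is the fraction of a target's power that the best linear readout reproduces.

**Definition 2.** The capacity of $X$ for $z\in\mathcal H$ is

$$C_T[X,z]=1-\min_{W\in\mathbb R^N}\frac{\|z-\sum_i W_ix_i\|_T^2}{\|z\|_T^2}.\tag{1}$$

We set $C_T[X,z]=0$ if the record of $z$ vanishes.

The capacity is unchanged when $z$ is multiplied by a nonzero constant. If $P$ is the orthogonal projection of $\mathbb R^T$ onto the span of the records of $x_1,\dots,x_N$, Pythagoras' theorem gives

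$$C_T[X,z]=\frac{\|Pz\|_T^2}{\|z\|_T^2}\in[0,1].\tag{2}$$

Independence of the inputs enters only through the following law of large numbers.

**Proposition 3.** *For all $f,g\in\mathcal H$, $\langle f,g\rangle_T\to\langle f,g\rangle$ in probability as $T\to\infty$.*

**Upper bound on the total capacity.** Given targets $y_1,\dots,y_L$, let $\hat y_l=y_l/\|y_l\|_T$ be their normalized records, with $\hat y_l=0$ if the record vanishes. Let $\lambda_T$ be the largest eigenvalue of the $L\times L$ matrix $G_{kl}=\langle\hat y_k,\hat y_l\rangle_T$. This number depends on the targets and the inputs, but not on the system.

**Theorem 4.** *For every system and every data set,*

$$\sum_{l=1}^L C_T[X,y_l]\le r\,\lambda_T,\tag{3}$$

*where $r\le N$ is the dimension of the span of the records of $x_1,\dots,x_N$. If $y_1,\dots,y_L$ are nonzero and orthogonal in $\mathcal H$, then $\lambda_T\to1$ in probability. In that case, for every $\delta>0$,*

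$$\lim_{T\to\infty}\Pr\Big[\sum_{l=1}^L C_T[X,y_l]>N+\delta\Big]=0,\tag{4}$$

*uniformly over systems with $N$ observed variables, initial conditions and $T'$.*

In particular, any limit of the sum is at most $N$. This contains Theorem 4 of ref. 2, where the targets also had to depend on finitely many inputs and have finite fourth moments. We need the version for all of $\mathcal H$, because we will apply it to the targets of Theorem 7.

**Fading memory.** Equality requires the state to be essentially a function of the inputs.

**Definition 5.** The system has *fading memory* if, for each $i$ and each $\epsilon>0$, there is a square integrable function $g$ of finitely many inputs such that, for all sufficiently large $T'$,

$$E\big(x_i(t)-g(t)\big)^2<\epsilon\qquad\text{for all }t\ge0 .$$

Definition 6 of ref. 2 implies this condition, with $g$ equal to the approximant $x_i^h$ used there. From now on $T,T'\to\infty$ denotes the joint limit, with no relation imposed between the two times.

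**Proposition 6.** *If $X$ has fading memory, there are $\xi_1,\dots,\xi_N\in\mathcal H$ such that, in probability as $T,T'\to\infty$,*

$$\|x_i-\xi_i\|_T\to0,\qquad \langle x_i,x_j\rangle_T\to R_{ij}:=\langle\xi_i,\xi_j\rangle .$$

Thus the limiting correlation matrix $R$ exists, and it has rank $N$ exactly when the $\xi_i$ are linearly independent.

**Theorem 7.** *Suppose that $X$ has fading memory and that $R$ has rank $N$. Let $y_1,y_2,\dots$ be a complete orthogonal family of nonzero functions in $\mathcal H$. Then each $C_T[X,y_l]$ converges in probability, as $T,T'\to\infty$, to a constant $c_l$, and $\sum_l c_l=N$. Consequently*

$$\lim_{L\to\infty}\Big[\lim_{T,T'\to\infty}\sum_{l=1}^L C_T[X,y_l]\Big]=N .\tag{5}$$

This is Theorem 7 of ref. 2, with the fourth moment conditions on the states and the targets removed. Since capacities lie in $[0,1]$, the inner limit also holds in mean and in mean square.

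The constant $c_l$ is the capacity that $y_l$ would have if expectations replaced time averages. The weights attaining it can be tried on the actual data, so the measured capacity is asymptotically at least $c_l$. The $c_l$ already sum to $N$, so by Theorem 4 no measured capacity can be asymptotically larger.

**Connections with earlier work.** The shortest arguments we know are those of Ramachandran and Massar³ (their Proposition 2.3, for systems without memory) and of Polloreno⁴ (as a trace identity). Both concern capacities defined by exact expectations. Their argument is our equation (S1), and we claim no novelty for that step. Hu et al.⁵ likewise sum capacities over a basis in the presence of sampling noise.

Other work addresses finite recordings. Kubota et al.⁶ use the singular value decomposition of the recorded states, and treat the recorded targets as an exactly orthonormal system. Saito⁷ obtains the limit of $C_T$, with corrections in $1/T$, from the asymptotic theory of regression. He takes the state to be a stationary function of the input and assumes that certain covariance sums are finite.

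To reach the full theorem along these lines, one writes $C_T$ in terms of the inverse of the sample correlation matrix and passes to the limit in that formula. The upper bound then needs a separate argument, since in general that matrix has no limit. Our proof omits the formula and the passage to the limit altogether, and makes the upper bound serve for both halves. The original proofs are in the supplementary material of ref. 2, which was not available to us, so our comparison with that article rests on its main text.

The individual tools are classical. Inequality (3) is a weak form of Ky Fan's maximum principle⁸, and is close to Bellman's version of Bessel's inequality for almost orthogonal vectors⁹. Benavoli et al.¹⁰ give a related eigenvalue bound for weighted capacities. Proposition 3 is a special case of the ergodic theorem, proved here by the standard approximation argument. Turning lower bounds into convergence by means of a fixed total is the idea behind Scheffé's lemma¹¹. Our contribution is to use this idea to derive Theorem 7 from Theorem 4, which we have not seen done elsewhere.

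**Sense of the limits.** The statements in ref. 2 do not specify a mode of convergence. Two examples in the supplementary information show why we have formulated them as above. First, the sum in Theorem 4 need not converge, so the bound must be read as in (4). Second, the joint limit in (5) need not exist almost surely, even when the observed variable is bounded and its sample correlation is constant.

Almost sure versions hold in the following form. Birkhoff's theorem¹² states, for i.i.d. inputs, that the time average of any integrable function of the input history converges almost surely to its expectation. If it is used in place of Proposition 3, our proofs apply unchanged. They give $\limsup_T\sum_{l\le L}C_T[X,y_l]\le N$ almost surely in Theorem 4. They also give (5) almost surely when the initialization is infinitely long, in the sense that $x_i(t)=\xi_i(t)$. Nothing else in this paper relies on Birkhoff's theorem.

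## Discussion

The proof gives each hypothesis one task. Independence of the inputs makes orthogonal targets nearly orthogonal on a long recording, and makes the errors of fixed readouts converge. The number of observed variables limits the rank of a matrix. Fading memory and full rank supply an $N$-dimensional space of functions that the system reproduces, and completeness ensures that the targets detect all of it.

Inequality (3) may also be useful in experiments, where sums of measured capacities can exceed $N$ because of finite sampling³. The factor $\lambda_T$ limits this excess for every system simultaneously, and it can be computed from the input sequence before any measurement is made. We give no rate of convergence in Theorem 7. Rates require quantitative assumptions on the moments and on the decay of memory, such as those of ref. 7.

## Supplementary information

### 1. Proofs

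Limits of random variables are in probability, and $o(1)$ denotes a random variable that tends to zero in probability.

**Proof of Proposition 3.** Given $\epsilon>0$, choose bounded functions $f',g'$ of the last $h$ inputs, for some $h$, so close to $f,g$ that $\phi=f'g'$ satisfies

$$E|fg-\phi|\le\|f-f'\|\,\|g\|+\|f'\|\,\|g-g'\|<\epsilon .$$

Let $B=\sup|\phi|$. The variables $\phi(s)$ and $\phi(t)$ are independent when $|s-t|\ge h$, so the time average of $\phi$ has variance at most $2hB^2/T$. By stationarity, replacing $fg$ by $\phi$ changes the time average by less than $\epsilon$ in mean, and it changes the expectation by less than $\epsilon$. Hence

$$E\big|\langle f,g\rangle_T-\langle f,g\rangle\big|\le2\epsilon+B\sqrt{2h/T}.$$

Let $T\to\infty$, then $\epsilon\to0$. ∎

**Proof of Theorem 4.** Consider the matrix $M_{kl}=\langle P\hat y_k,P\hat y_l\rangle_T$. By (2), its trace is $\sum_l C_T[X,y_l]$. It is the Gram matrix of vectors in a space of dimension $r$, so it has at most $r$ nonzero eigenvalues. None of them exceeds $\lambda_T$, because for every unit vector $a\in\mathbb R^L$,

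$$a^\top Ma=\Big\|P\sum_l a_l\hat y_l\Big\|_T^2\le\Big\|\sum_l a_l\hat y_l\Big\|_T^2=a^\top Ga\le\lambda_T .$$

This proves (3). For nonzero orthogonal targets, Proposition 3 gives $G_{kl}\to\delta_{kl}$. Since $L$ is fixed, $\lambda_T\to1$. The bound $N\lambda_T$ does not involve the system, which gives (4) and its uniformity. ∎

**Proof of Proposition 6.** Fix $i$, and let $g_n$ be given by Definition 5 with $\epsilon=1/n^2$. For large $T'$, both $g_m(0)$ and $g_n(0)$ approximate $x_i(0)$, so $\|g_m-g_n\|\le1/m+1/n$. Hence $g_n$ has a limit $\xi_i\in\mathcal H$, and $\|g_n-\xi_i\|\le1/n$.

For all large $T'$ we then have $E(x_i(t)-\xi_i(t))^2\le4/n^2$ at every $t\ge0$. Averaging over $t$ gives $E\|x_i-\xi_i\|_T^2\le4/n^2$. As $n$ is arbitrary, $\|x_i-\xi_i\|_T\to0$. By the Cauchy–Schwarz inequality and Proposition 3,

$$\langle x_i,x_j\rangle_T=\langle\xi_i,\xi_j\rangle_T+o(1)\to\langle\xi_i,\xi_j\rangle .\qquad∎$$

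**Proof of Theorem 7.** Rescale the targets so that $\|y_l\|=1$. Since $R$ has rank $N$, the span of the $\xi_i$ has an orthonormal basis $e_1,\dots,e_N$. Let $v_l=\sum_iW_{li}\xi_i$ be the orthogonal projection of $y_l$ onto this span, and put $c_l=\|v_l\|^2$. Parseval's identity gives

$$\sum_l c_l=\sum_{i=1}^N\sum_l\langle e_i,y_l\rangle^2=\sum_{i=1}^N\|e_i\|^2=N.\tag{S1}$$

Now try the constant weights $W_{li}$ in (1). By the triangle inequality and Propositions 6 and 3,

$$\Big\|y_l-\sum_iW_{li}x_i\Big\|_T=\|y_l-v_l\|_T+o(1)\to\|y_l-v_l\|=\sqrt{1-c_l}.$$

Also $\|y_l\|_T\to1$. The optimal weights do at least as well, so for every $l$,

$$C_T[X,y_l]\ge c_l-o(1).\tag{S2}$$

Finally fix $l$ and $L\ge l$. Apply Theorem 4 to $y_1,\dots,y_L$, apply (S2) to each of these targets other than $y_l$, and use (S1):

$$C_T[X,y_l]\le N-\sum_{k\le L,\;k\ne l}c_k+o(1)=c_l+\sum_{k>L}c_k+o(1).\tag{S3}$$

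The tail $\sum_{k>L}c_k$ is arbitrarily small for large $L$. Thus (S2) and (S3) give $C_T[X,y_l]\to c_l$, and (S1) gives (5). ∎

### 2. Two examples

These examples concern only the sense of the limits and play no part in the proofs. In both, the inputs are uniform on $\{-1,+1\}$ and $N=1$.

**The sum in Theorem 4 need not converge.** Let an unobserved clock divide time into alternating blocks. The observed variable equals $u(t)$ during blocks of the first kind and $0$ during the others. The capacity for the target $u(t)$ is then the fraction of the recording spent in blocks of the first kind. If the block lengths grow fast enough, this fraction has lower limit $0$ and upper limit $1$.

**The joint limit in Theorem 7 need not exist almost surely.** List all nonempty words of even length over $\{-1,+1\}$ in order of nondecreasing length, and concatenate them. The system has two unobserved variables. One is a pointer, which advances by one letter at each step. The other is a flag, which records whether the inputs have so far matched the current word. The observed variable is $x(t)=-1$ if the flag is set and the pointer is in the second half of a word. Otherwise $x(t)=+1$.

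Suppose that at a time $t\ge0$ the current word has length $2m$. Then $x(t)=-1$ requires the last $\min(m,T')$ inputs to take prescribed values, so

$$E(x(t)-1)^2\le4\cdot2^{-\min(m,T')}.$$

As $T'\to\infty$, $m\to\infty$ uniformly in $t\ge0$ and in the initial condition. The system therefore has fading memory, also in the sense of ref. 2, with $\xi=1$. Moreover $\langle x,x\rangle_T=1$ for all data, so Theorem 7 applies. For the constant target $y_1=1$, the capacity is

$$C_T[X,1]=\Big(\frac1T\sum_{t=1}^T x(t)\Big)^2 .$$

Start the pointer at the beginning of the list, and fix any input sequence and any $m$. Choose $T'$ so that the pointer traverses the word $u(1-m)\cdots u(m)$ at times $1-m,\dots,m$. Then $x(t)=-1$ for $1\le t\le m$, and $x(t)=+1$ for $m<t\le2m$. Hence $C_{2m}[X,1]=0$.

If instead $T'$ is chosen so that times $1,\dots,m$ cover the first half of a word of length $2m$, then $C_m[X,1]=1$. Under both choices $T,T'\to\infty$ as $m\to\infty$. The joint limit therefore exists for no input sequence, although it exists in probability by Theorem 7.
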